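# A Short Proof of the CALM Theorem for Oblivious Bulk Synchronous Hashing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CALM principle relates coordination-free computation to monotonicity. Interlandi and Tanca gave a version for bulk synchronous networks that route facts by hashing: the coordination-free queries are the monotone connected ones. We give a short, self-contained proof for stratified Datalog queries over nonempty inputs without nullary relations. One direction places two runs side by side. The other uses two rules that send every fact to the constants of its component.

We work under three conventions. Transducers are oblivious, a broadcast counts as coordination whenever it occurs, and implicit synchronization is charged exactly when a transition is not monotone in the received data. We show that the theorem is false if any one of them is replaced by the original wording. Under the stricter notion of coordination-freedom used in the original proof, obliviousness can be weakened to never hashing a node identifier or a clock value.

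## 1 Introduction

A distributed program that needs no coordination can produce answers without waiting for the whole network. The CALM principle (Hellerstein 2010) says that the queries with such programs are the monotone ones, and Ameloot et al. (2013) proved it for asynchronous transducer networks. Data-parallel systems instead work in rounds and route records by hashing. For this setting Interlandi and Tanca (2018), cited below as [IT], introduced a notion of coordination based on information flow. Their main result, Theorem 1 of [IT], characterizes the coordination-free queries as those that are monotone and *connected*.

Their proof passes through shuffling transducers, liveness and safety, restricted queries, and communication-free specifications. Our aim is to reach the theorem without this machinery. We use only *additivity*: on two inputs with no constant in common, the answer for the union is the union of the answers.

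The theorem is false under a fully literal reading of [IT]. We therefore fix three conventions in Section 4, and in Section 5.2 we give a counterexample that motivates each.

**Contributions.** For stratified Datalog queries over nonempty inputs without nullary relations, and under these conventions:

1. A single set of rules yields both a connected program and a coordination-free network for any monotone additive query (Section 3). This covers monotone queries that need negation, whereas the construction in [IT] treats positive Datalog.
2. A single combination of two runs shows that coordination-free queries are monotone and additive (Section 5.1).

No result of [IT] or of any other paper is used in the proofs.

**Organization.** Section 2 fixes notation. Section 3 recalls the model and builds the network. Section 4 defines coordination-freedom, and Section 5 proves the theorem and examines its hypotheses. Sections 6 and 7 discuss earlier work and conclude.

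## 2 Preliminaries

### 2.1 Instances and Queries

An *instance* $I$ is a finite set of facts over a countably infinite set $\mathbf{dom}$ of constants. The set of constants occurring in $I$ is $adom(I)$. Two instances are *domain-disjoint* if they have no constant in common.

A *query* is given by a safe, stratified Datalog$^\neg$ program whose input relations occur in no rule head. Safety means that every variable of a rule occurs in a positive body atom. Programs contain no constants, so queries are generic. In line with [IT, Section 4.4.1], inputs are nonempty and input relations have positive arity.

A query $Q$ is *monotone* if $Q(I)\subseteq Q(I\cup J)$ for all inputs $I,J$. It is *additive* if $Q(I\cup J)=Q(I)\cup Q(J)$ for all domain-disjoint inputs $I,J$.

A *chain* is a sequence of facts of $I$ in which consecutive facts share a constant. Let $I_c$ be the set of facts from which a chain leads to a fact containing $c$. The nonempty sets $I_c$ are the *components* of $I$. Distinct components are domain-disjoint, so $Q$ is additive exactly when it *distributes over components*:

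$$Q(I)=\bigcup_{c\in adom(I)}Q(I_c)\quad\text{for every input } I. \tag{1}$$

### 2.2 Connected Programs

**Definition 1.** A rule is *connected* if its body has no nullary atom and its positive body atoms cannot be split into two nonempty groups that share no variable. A query is *connected* if it has a program consisting of connected rules.

Only positive atoms provide links. This reading is required by [IT, Proposition 4], since $Q(x,y)\leftarrow A(x),B(y),\neg E(x,y)$ is not additive.

## 3 Hashing Networks and Parallel Computation

### 3.1 The Model

All nodes run the same *transducer*. It has database, memory, communication and output relations, together with the system relations $\mathtt{Id}$, $\mathtt{All}$ and $\mathtt{Time}$. Its program consists of insertion, deletion, output and send queries, written in Datalog$^\neg$.

Computation proceeds in rounds $0,1,2,\dots$, starting with empty memory and output. In each round a node evaluates its queries on its *view*, which consists of its state and the facts just received. The database never changes, and output accumulates. Memory is updated by the insertions and deletions, with no effect on a fact that is both inserted and deleted. Facts sent in one round are received in the next.

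A *specification* is a transducer together with a key length $k$ for each communication relation. A *configuration* consists of:

- a finite set $N$ of nodes;
- a distribution of the input over their databases, with overlaps allowed;
- hash functions $h_1,h_2,\ldots:\mathbf{dom}\to N$ whose ranges together cover $N$.

A sent fact $R(u_1,\dots,u_a)$ goes to the nodes $h_1(u_1),\dots,h_k(u_k)$ if $k\geq1$. If $k=0$, it is *broadcast* to all nodes. Since $\mathbf{dom}$ is infinite, the covering condition leaves us free to prescribe hash values on finitely many constants.

A configuration and an input determine one *run*. A specification *parallelly computes* $Q$ if, for every configuration and input $I$, the facts output by all nodes form $Q(I)$.

A transducer is *inflationary* if it has no deletions, and *monotone* if all its queries are. It is *oblivious* if it reads no system relation. In that case we omit system relations from views, and a run on $I$ involves only constants of $adom(I)$.

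### 3.2 Connected Queries

The next two lemmas reprove a theorem of Ameloot et al. (2017) in the form we need.

**Lemma 1.** *Every connected query is additive.*

*Proof.* Let $I$ and $J$ be domain-disjoint. We show that the facts derived from $I\cup J$ are those derived from $I$ together with those derived from $J$. The induction is on strata and, within a stratum, on iterations.

A rule with an empty body fires on all three inputs. For any other rule, consider a valuation satisfying its positive atoms on $I\cup J$. By the induction hypothesis, each of these atoms has all its values in $adom(I)$ or all in $adom(J)$. By connectedness and safety, the whole valuation lies on one side. Every body atom, positive or negated, is non-nullary, so its truth in the union is its truth on that side. Hence a valuation fires the rule on $I\cup J$ exactly when it fires it on $I$ or on $J$. ∎

For the converse, let $P$ be a program for $Q$. For each relation $R$ of $P$, introduce a relation $R^*$ with an extra first term, the *tag*. For a set $X$ of tagged input facts, the *slice* at $c$ is

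$$X_c=\{R(\bar a) : R^*(c,\bar a)\in X\}.$$

For all input relations $R,S$ and all positions $i,j$, take the following rules, in which the variables $z,\bar x,\bar y$ are all distinct:

$$R^*(x_i,\bar x)\leftarrow R(\bar x). \tag{2}$$

$$R^*(y_j,\bar x)\leftarrow R^*(z,\bar x),\ S^*(z,\bar y). \tag{3}$$

Given an input $I$, let $X^0$ be the set of facts produced by (2). Let $X^{t+1}$ consist of $X^0$ and the facts produced by one application of (3) to $X^t$.

Next, form a program $P^*$. Choose a new variable $z$, replace every atom $R(\bar u)$ of $P$ by $R^*(z,\bar u)$, and add $\mathit{Tag}(z)$ to every body. For each input relation $R$ and output relation $O$, add

$$\mathit{Tag}(z)\leftarrow R^*(z,\bar x). \qquad\qquad O(\bar x)\leftarrow O^*(z,\bar x).$$

No rule mixes two tags, so $P^*$ runs $P$ separately on each nonempty slice:

$$P^*(X)=\bigcup_{c\,:\,X_c\neq\emptyset}Q(X_c). \tag{4}$$

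**Lemma 2.** *We have $X^t_c\subseteq I_c$ for all $t$ and $c$, with equality when $2^t\geq|I|$. Consequently, every additive query is connected.*

*Proof.* Rules (2) and (3) tag a fact only with constants of its own component, which gives the inclusion.

For equality, suppose a chain of at most $2^t$ facts leads from $f$ to a fact $g$ containing $c$. We show by induction on $t$ that $f\in X^t_c$. A chain of one fact is covered by (2). Otherwise, cut the chain into two nonempty pieces of at most $2^{t-1}$ facts each, and let $d$ be a constant shared across the cut. The induction hypothesis, applied to the first piece and to the reversed second piece, gives $f,g\in X^{t-1}_d$. Rule (3) then gives $f\in X^t_c$. A shortest chain has at most $|I|$ facts, so equality follows.

Now let $Q$ be additive. By (4) and (1), the program formed by (2), (3) and $P^*$ computes $Q$. It is safe and stratified because $P$ is. It is connected because the body of (2) is a single non-nullary atom, and in every other body all atoms have first term $z$. ∎

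### 3.3 The Same Rules as a Network

**Lemma 3.** *Every monotone additive query is parallelly computed by an oblivious, inflationary, monotone specification whose keys all have length one.*

*Proof.* The communication relations are the tagged input relations, each keyed on its tag. There is no memory. The send rules are (2) and (3), where the body of (3) refers to received facts. The output query is $P^*$, which is monotone by (4) because $Q$ is.

Fix any configuration. In round $0$ the network sends $X^0$ and outputs nothing. Suppose it sends $X^t$ in round $t$. Then in round $t+1$ node $i$ receives exactly the slices $X^t_c$ with $h_1(c)=i$. Rule (2) reads one database fact at a time, while (3) and $P^*$ read one slice at a time. So in round $t+1$ the network sends $X^{t+1}$ and outputs $P^*(X^t)$.

By Lemma 2, (4) and monotonicity, $P^*(X^t)\subseteq Q(I)$. By (1), equality holds once $2^t\geq|I|$. ∎

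**Remark.** The output is complete after $\lceil\log_2|I|\rceil+2$ rounds. The local queries use negation or recursion only if $P$ does. Erasing the keys gives every node all the slices and leaves the result unchanged, so the keys are also *correct* in the sense of [IT, Definition 8].

## 4 Coordination-freedom

In [IT, Section 5], information flows from node $i$ to node $j$ along a communication relation $R$ in two ways. Either $i$ sends $j$ an $R$-fact, or it sends a virtual fact $\mathtt{NULL}_R$. The virtual facts record implicit reliance on the synchronization barrier. They go from every node to every node when the content of $R$ must be known to be complete.

**Definition 2** (after [IT, Definitions 16 and 17]). A run has the *coordination pattern* if, starting from one node in one round, sequences of flows along one communication relation reach every node. A specification that parallelly computes a query is *coordination-free* if, for every input, some configuration with at least two nodes has a run without the pattern.

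As in the proof of [IT, Theorem 1], the specification, including its keys, is fixed before the input.

The need for virtual facts is described informally in [IT], so we make it precise. The *dependent* relations form the smallest set that contains the communication relations and every memory or output relation with a query reading a dependent relation. For two views, or two states, write $V\preceq W$ if $V\subseteq W$ and they differ only in dependent relations.

**Definition 3.** A transducer is *open* if, for all views $V\preceq W$, the resulting states are again related by $\preceq$, and every fact sent from $V$ is also sent from $W$.

Thus receiving more facts never invalidates a step of an open transducer. Every inflationary monotone transducer is open. An open transducer may also negate its local database freely.

Our three conventions are:

- **C1.** Transducers are oblivious.
- **C2.** A flow counts even if it occurs after the output has stopped changing.
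- **C3.** Virtual facts are issued exactly when the transducer is not open.

The proof of [IT, Proposition 7] already treats every broadcast as coordination, as C2 does. The proof of [IT, Theorem 1] charges no virtual facts to monotone networks, in agreement with C3. We relax C1 in Proposition 1.

We need only two immediate consequences of these definitions.

- **P1.** A run without the pattern contains no broadcast and no virtual fact. In particular, a coordination-free transducer is open.
- **P2.** If the transducer is open, there are at least two nodes, and some node neither sends nor receives a fact, then the run does not have the pattern.

## 5 CALM in Bulk Synchronous Systems

### 5.1 The Theorem

**Lemma 4.** *Under C1–C3, a query parallelly computed by a coordination-free specification is monotone and additive.*

*Proof.* Let $I$ and $J$ be inputs. Choose runs $\rho$ on $I$ and $\sigma$ on $J$, both without the pattern. By obliviousness we may assume that their node sets are disjoint. By P1, the transducer is open and neither run broadcasts.

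Let $\tau$ be the following run on $I\cup J$. It uses the nodes of both runs, each with its previous database. Each hash function agrees with $\rho$ on $adom(I)$ and with $\sigma$ on $adom(J)\setminus adom(I)$. By obliviousness, a node's step depends only on its view.

*Monotonicity.* We claim that, in every round, each node of $\rho$ has a view in $\rho$ that is $\preceq$ its view in $\tau$. The views coincide in round $0$. If the claim holds in one round, openness gives $\preceq$ for the next states, and every fact sent in $\rho$ is also sent in $\tau$. Such a fact has its constants in $adom(I)$, so it reaches the same nodes. Thus the claim holds in the next round. It follows that $Q(I)\subseteq Q(I\cup J)$.

*Additivity.* If $I$ and $J$ are domain-disjoint, every node has exactly the same view in $\tau$ as in its original run. This holds in round $0$. If it holds in one round, the next states agree, and the facts sent are exactly those sent in $\rho$ and $\sigma$. None is broadcast and each is hashed as in its original run, so each reaches the same nodes and no others. Hence $Q(I\cup J)=Q(I)\cup Q(J)$. ∎

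**Theorem 1.** *Let $Q$ be a Datalog$^\neg$ query over nonempty inputs without nullary relations. Under C1–C3, the following are equivalent:*

1. *$Q$ is parallelly computed by a coordination-free specification;*
2. *$Q$ is monotone and distributes over components;*
3. *$Q$ is monotone and connected.*

*Proof.* Lemmas 1 and 2 give (2)⇔(3), and Lemma 4 gives (1)⇒(2).

For (2)⇒(1), take the specification of Lemma 3, which is open. Use two nodes, store the input on node 1, and set $h_1\equiv1$ and $h_2\equiv2$. Only $h_1$ is used, so node 2 neither sends nor receives a fact. By P2 the pattern does not occur. ∎

The same configuration works for all inputs. The theorem therefore also holds if Definition 2 is strengthened to require a single configuration.

### 5.2 The Role of the Conventions

Each example below keeps two conventions and replaces the third by the wording of [IT]. The first two compute the product $Q(x,y)\leftarrow A(x),B(y)$, which is not additive and hence not connected. All three use two nodes, with the input on node 1 and $h_1\equiv1$, to avoid the pattern.

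**Example 1 (system relations).** Key $S$ and $U$ on their first terms:

$$S_{snd}(j,x)\leftarrow \mathtt{All}(j),A(x).\qquad U_{snd}(j,y)\leftarrow \mathtt{All}(j),B(y).$$
$$Q_{out}(x,y)\leftarrow S(j,x),U(j,y).$$

In any configuration, all the data meet at $h_1(j)$ for each node $j$, so the product is computed. In the chosen configuration, node 2 neither sends nor receives.

**Example 2 (late broadcasts).** Definition 16 of [IT] counts only flows that arrive by the time the output is stable. Let $S$ be broadcast:

$$Q_{out}(x,y)\leftarrow A(x),B(y).\qquad M_{ins}(x)\leftarrow A(x).$$
$$S_{snd}(x)\leftarrow M(x).\qquad Q_{out}(x,y)\leftarrow S(x),B(y).$$

This computes the product in every configuration. In the chosen one, the output is complete after round $0$, and no fact arrives before round $2$. No flow is counted.

**Example 3 (deletions).** Corollary 2 of [IT] ties virtual facts to negated literals. Key $S$ and $U$ on their only terms:

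$$S_{snd}(x)\leftarrow A(x).\qquad U_{snd}(x)\leftarrow B(x).$$
$$M_{ins}(x)\leftarrow S(x).\qquad M_{del}(x)\leftarrow U(x).\qquad Q_{out}(x)\leftarrow M(x).$$

If $a$ is in both $A$ and $B$, then $S(a)$ and $U(a)$ always arrive together and cancel. The specification computes the non-monotone query $A\setminus B$ with no negated literal and no broadcast.

**Remark.** One could instead charge virtual facts for every negation or deletion that depends on received data, even a harmless one. Lemma 4 would be unaffected. Its converse would still hold for queries given in positive Datalog, the case constructed in [IT].

The proof of [IT, Proposition 7] takes coordination-freedom to exclude virtual facts and broadcast relations altogether. Under that reading, the only thing to forbid is the device of Example 1.

**Proposition 1.** *Let an open specification with no broadcast relation parallelly compute $Q$. It may read system relations, provided that node identifiers and clock values are distinct from input constants and never occur as keys. Then $Q$ is monotone and connected.*

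*Proof.* Use two nodes. Given $I$, hash $adom(I)$ to node 1 and all other constants to node 2. Write $[A,B]$ for the run in which the nodes store $A$ and $B$. The system relations are the same in all these runs. In $[I,\emptyset]$ every sent fact goes to node 1. Node 2 therefore never sees an input constant and sends nothing.

Let $I\subseteq J$. By the first induction of Lemma 4, whatever node 1 outputs in $[I,\emptyset]$ it also outputs in $[I,J]$. Likewise, whatever node 2 outputs in $[I,\emptyset]$ it also outputs in $[J,\emptyset]$. Hence $Q(I)\subseteq Q(J)$.

Now let $I$ and $J$ be domain-disjoint. In $[I,J]$ each node sends only to itself, so node 1 behaves as in $[I,\emptyset]$ and node 2 as in $[\emptyset,J]$. Hence $Q(I\cup J)\subseteq Q(I)\cup Q(J)$, and monotonicity gives equality. By Lemma 2, $Q$ is connected. ∎

The specification of Lemma 3 satisfies these hypotheses, so the characterization also holds under this reading.

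## 6 Comparison with Other Work

The model and the statement are due to Interlandi and Tanca (2015; 2018), and theirs is the only earlier proof we know. It relies on Lemmas 1 and 2, Propositions 2, 3, 7 and 8, and Corollaries 1 and 2 of [IT]. Our argument is shorter and also closes two gaps.

- Proposition 3 of [IT] keeps the original rules and hashes every relation on all its terms. This fails for $Q(u,x)\leftarrow E(u,v),E(v,w),E(w,x)$. If the vertices of a path $a,b,c,d$ hash to four different nodes, then $E(a,b)$ and $E(c,d)$ never meet. Tagging avoids the problem, because all atoms of a body then have the same key.
- Corollary 1 of [IT], which supplies the necessity of connectedness, is argued from examples. Lemmas 2 and 4 prove that necessity in general.

Several ingredients are borrowed. The equivalence between connectedness and distribution over components is due to Ameloot et al. (2017). As we recall it, their rewriting also tags facts with constants of their component, and we claim no novelty for that device. The term "additive" follows Berger et al. (2019). Rules (2) and (3) are a relational form of the Hash-to-All algorithm of Rastogi et al. (2013), which is also the source of the logarithmic bound. A variable shared by all atoms of a rule plays the role of a pivot, as in Wolfson and Silberschatz (1988).

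Two ideas come from Ameloot et al. (2013): evaluating a monotone query repeatedly on partial data, and proving monotonicity by placing the extra input on other nodes. Lemma 2 of [IT] also separates domain-disjoint inputs by hashing. What we add is the use of one program as both normal form and network, and of one combined run for both necessary conditions.

Hellerstein (2026) gives a general CALM criterion for input/output specifications. It abstracts from placement and protocol, whereas connectedness arises here from the routing of facts.

## 7 Conclusions

Under C1–C3, the CALM theorem for hashing networks rests on two observations. Runs without broadcast on domain-disjoint inputs can be placed side by side without interacting. Conversely, hashing suffices to gather each component at a node. Our network stores a copy of each component for each of its constants, so it can send quadratically many facts per round. It establishes which queries are coordination-free, and finding economical plans for them is a separate problem.

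## References

- Ameloot, T. J., Ketsman, B., Neven, F., and Zinn, D. 2017. Datalog queries distributing over components. *ACM Transactions on Computational Logic* 18(1), Article 5. Preliminary version in *ICDT 2015*, 308–323.
- Ameloot, T. J., Neven, F., and Van den Bussche, J. 2013. Relational transducers for declarative networking. *Journal of the ACM* 60(2). arXiv:1012.2858.
- Berger, G., Otto, M., Pieris, A., Surinx, D., and Van den Bussche, J. 2019. Additive first-order queries. In *ICDT 2019*, 19:1–19:14.
- Hellerstein, J. M. 2010. The declarative imperative: experiences and conjectures in distributed logic. *SIGMOD Record* 39(1), 5–19.
- Hellerstein, J. M. 2026. Complete CALM: a unified criterion for coordination. arXiv:2602.09435.
- Interlandi, M. and Tanca, L. 2015. On the CALM principle for BSP computation. In *AMW 2015*.
- [IT] Interlandi, M. and Tanca, L. 2018. A Datalog-based computational model for coordination-free, data-parallel systems. *Theory and Practice of Logic Programming* 18(5–6). Numbering follows arXiv:1405.7264.
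- Rastogi, V., Machanavajjhala, A., Chitnis, L., and Das Sarma, A. 2013. Finding connected components in map-reduce in logarithmic rounds. In *ICDE 2013*, 50–61.
- Wolfson, O. and Silberschatz, A. 1988. Distributed processing of logic programs. In *SIGMOD 1988*, 329–336.
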